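\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
\large A short proof of solvability for an extremal problem\\ in an anti-tumor therapy model
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{quote}\small
\textsc{Abstract.}
The optimal control problem of Kovtanyuk, Kuttler, Koshel, and Chebotarev for a diffusion model of tumor therapy is considered. In this model, the equation for the tumor density is linear, and its growth rate is determined by a spatially uniform drug concentration. The density is therefore a scalar function of time multiplied by one fixed solution of the diffusion equation. This gives a proof of solvability that needs no energy estimates, no compact embeddings, and no passage to the limit in a differential equation. For any continuous growth rate, an optimal control is shown to exist exactly when the positive lower bound on the concentration does not exceed the upper bound. The problem with a penalty is treated in the same way.
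\end{quote}

\section{Introduction}

Optimal control has been applied to many models of cancer treatment. Models based on ODEs are the subject of the book \cite{SL}. For some of them the state can be written explicitly. For example, in \cite{FPS} the solution formula for a Gompertz equation is used to reduce dose optimization to a problem for the integral of the drug effect.

For models with diffusion (see, e.g., \cite{Colli,LBH}), an optimal control is usually obtained by bounding the states along a minimizing sequence, extracting a strongly convergent subsequence, and passing to the limit in the state equation. A recent example is \cite{LBH}, where the Aubin--Lions lemma is applied to a nonlinear model with a state constraint.

The article \cite{KKKC} studies a linear diffusion equation for the tumor density, coupled with an ODE for the drug concentration, which must stay between given bounds. Its main result \cite[Theorem~1]{KKKC} is the solvability of the corresponding control problem, and the proof follows the scheme just described. It uses an $H^1$ estimate for the concentration, an energy inequality and Gronwall's lemma for the density, compact embeddings for both variables, and a limit passage in the parabolic equation.

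In the present paper, all these steps are replaced by an explicit formula for the density and the dominated convergence theorem. The only result on parabolic equations that is needed is the unique solvability of the diffusion equation with no reaction term and no control. The theorem obtained contains that of \cite{KKKC}: the growth rate is only assumed continuous, and the condition on the bounds is relaxed to a necessary and sufficient one. The proof is given in Section~3. Section~4, on which it does not depend, applies the same formula to the problem with a penalty.

The tools are classical. The formula comes from an integrating factor; for the heat equation with a constant multiplicative control, it is recalled as well known in \cite{FK}. The principle that weak convergence of scalar controls gives strong convergence of the states of a bilinear system goes back to \cite{BMS}, although no result of that paper is used here. The minimizing sequence argument and the comparison argument for the penalty are the standard ones, also used in \cite{KKKC}. The contribution of this paper is to observe that the integrating factor removes the parabolic equation from these arguments.

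\section{Formulation of the optimal control problem}

Let $\Omega$ be a bounded Lipschitz domain, $T>0$, and $Q=\Omega\times(0,T)$. In the model of \cite{KKKC}, the drug supply $u(t)$, the drug concentration $s(t)$, and the tumor density $y(x,t)$ are related by
\begin{equation}\label{ode}
s'+M_0s=u,\qquad s(0)=0,
\end{equation}
\[
y'-\nabla\cdot(k\nabla y)=d(s)y,\qquad y|_{\partial\Omega}=0,\qquad y|_{t=0}=y_0,
\]
with a constant $M_0>0$.

We keep the notation of \cite{KKKC}: $U=L^2(0,T)$, $V=H^1_0(\Omega)$, and $H=L^2(\Omega)$ with norm $\|\cdot\|$, so that $V\subset H\subset V'$. The density is sought in
\[
Y=\{y\in L^2(0,T;V):\ y'\in L^2(0,T;V')\}\subset C([0,T];H).
\]
The following conditions are imposed on the data:
\vskip 0.2cm
\noindent $(i)$\quad $k$ is measurable, $0<k_0\le k(x)\le k_1$, and $y_0\in H$;
\vskip 0.2cm
\noindent $(ii)$\quad $d\colon\mathbb R\to\mathbb R$ is continuous.
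\vskip 0.2cm

With $A\colon V\to V'$ given by $(Ay,v)=\int_\Omega k\nabla y\cdot\nabla v\,dx$, the problem for the density is understood as
\begin{equation}\label{pde}
y\in Y,\qquad y'+Ay=d(s)y,\qquad y(0)=y_0.
\end{equation}

\textbf{Problem ($P$).} Let $\lambda>0$, $s_->0$, $s_+\in\mathbb R$, and $0<t_0<T$. Minimize
\[
J(y,u)=\frac12\|y\|^2_{L^2(Q)}+\frac\lambda2\|u\|_U^2
\]
over $u\in U$ and $y\in Y$, subject to \eqref{ode}, \eqref{pde}, and
\begin{equation}\label{con}
s(t)\le s_+\ \text{ for } 0<t<T,\qquad s(t)\ge s_-\ \text{ for } t_0<t<T.
\end{equation}
A control is called admissible if its concentration satisfies \eqref{con}.

\section{Solvability of the control problem}

We use the following classical fact \cite[Ch.~3, Th.~1.2]{Lions}: under condition $(i)$, the problem
\begin{equation}\label{free}
w'+Aw=0,\qquad w(0)=y_0
\end{equation}
has exactly one solution $w\in Y$. This function does not depend on the control and is fixed from now on.

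\begin{lemma}
Assume (i),\,(ii). For every $u\in U$, the system \eqref{ode}, \eqref{pde} has exactly one solution $\{s,y\}\in H^1(0,T)\times Y$, namely
\begin{gather}
s(t)=\int_0^te^{-M_0(t-\tau)}u(\tau)\,d\tau,\label{s}\\
y(t)=E(t)w(t),\qquad E(t)=\exp\int_0^t d(s(\tau))\,d\tau.\label{y}
\end{gather}
\end{lemma}

\begin{proof}
The equation in \eqref{ode} is equivalent to $(e^{M_0t}s)'=e^{M_0t}u$, which gives \eqref{s}. Since $d(s)$ is continuous on $[0,T]$, both $E$ and $1/E$ belong to $C^1[0,T]$. Hence the substitution $y=Ez$ is a bijection of $Y$ onto itself. As $E$ is independent of $x$, $E'=d(s)E$, and $E(0)=1$, we have
\[
y'+Ay-d(s)y=E\,(z'+Az),\qquad y(0)=z(0).
\]
Thus $y$ solves \eqref{pde} if and only if $z$ solves \eqref{free}, that is, $z=w$.
\end{proof}

Below, $s_m,E_m,y_m$ are the functions \eqref{s}, \eqref{y} for a control $u_m$, and $s,E,y$ are those for $u$. A sequence of functions on $[0,T]$ is said to converge \emph{boundedly} if it is uniformly bounded and converges at every point.

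\begin{lemma}
Assume (i),\,(ii), and let $u_m\to u$ weakly in $U$. Then $s_m\to s$ boundedly, $y_m\to y$ in $L^2(Q)$, and
\[
J(y,u)\le\liminf J(y_m,u_m).
\]
\end{lemma}

\begin{proof}
By \eqref{s} and the Cauchy--Schwarz inequality, for each $t$ the map $u\mapsto s(t)$ is a linear functional on $U$ of norm at most $\sqrt T$. Since a weakly convergent sequence is bounded, $s_m\to s$ boundedly. Then $d(s_m)\to d(s)$ boundedly by the continuity of $d$, and $E_m\to E$ boundedly by dominated convergence. Applying dominated convergence once more, we get
\[
\|y_m-y\|^2_{L^2(Q)}=\int_0^T\big(E_m(t)-E(t)\big)^2\|w(t)\|^2\,dt\to0.
\]
The last assertion follows because $\|u\|_U\le\liminf\|u_m\|_U$.
\end{proof}

\begin{theorem}
Assume (i),\,(ii). Problem $(P)$ has a solution if and only if $s_-\le s_+$.
\end{theorem}

\begin{proof}
Necessity follows from \eqref{con} at any $t\in(t_0,T)$. Let $s_-\le s_+$. The function $\sigma(t)=s_-\min\{t/t_0,1\}$ belongs to $H^1(0,T)$, vanishes at $0$, and satisfies \eqref{con}. So the control $\sigma'+M_0\sigma$ is admissible, and the infimum $j$ in problem $(P)$ is finite.

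Take admissible controls $u_m$ with $J(y_m,u_m)\to j$. Since $\lambda\|u_m\|_U^2\le2J(y_m,u_m)$, a subsequence converges weakly to some $u\in U$. By Lemma~2, along this subsequence $s_m(t)\to s(t)$ for every $t$, so $u$ is admissible. The same lemma gives $J(y,u)\le j$. Hence $\{y,u\}$ solves $(P)$.
\end{proof}

Let us check that this contains \cite[Theorem~1]{KKKC}. There, $d$ satisfies a sign condition and is locally Lipschitz, so $(ii)$ holds. It is also assumed there that
\begin{equation}\label{old}
\frac{1-e^{-M_0T}}{1-e^{-M_0t_0}}\,s_-\le s_+.
\end{equation}
For $t_0<T$ the fraction exceeds $1$, so \eqref{old} implies $s_-\le s_+$. If the degenerate case $t_0\ge T$ is allowed, the lower constraint in \eqref{con} is void and \eqref{old} gives $s_+>0$. Then $u=0$ is admissible, and the second paragraph of the proof applies without change.

\section{The problem with a penalty}

The penalty used in \cite{KKKC} can be written as $G(s)=\int_0^Tf(t,s(t))\,dt$, where
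\[
f(t,r)=\big(\max\{r-s_+,0\}\big)^2+\mathbf 1_{(t_0,T)}(t)\big(\max\{s_--r,0\}\big)^2.
\]
For a continuous function $s$, the equality $G(s)=0$ is equivalent to \eqref{con}.
\vskip 0.2cm

\textbf{Problem ($P_\varepsilon$).} For $\varepsilon>0$, minimize
\[
J_\varepsilon(y,u)=J(y,u)+\varepsilon^{-1}G(s)
\]
over $u\in U$ and $y\in Y$, subject to \eqref{ode} and \eqref{pde}.
\vskip 0.2cm

By Lemma~2 and dominated convergence,
\begin{equation}\label{G}
G(s_m)\to G(s)\quad\text{whenever } u_m\to u \text{ weakly in } U.
\end{equation}
This yields the next two theorems, which correspond to \cite[Theorems~2 and~3]{KKKC}.

\begin{theorem}
Assume (i),\,(ii). Problem $(P_\varepsilon)$ is solvable for every $\varepsilon>0$.
\end{theorem}

\begin{proof}
Since $G\ge0$, a minimizing sequence of controls is bounded in $U$. By Lemma~2 and \eqref{G}, the limit of a weakly convergent subsequence is a minimizer.
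\end{proof}

\begin{theorem}
Assume (i),\,(ii), and $s_-\le s_+$. Let $\varepsilon_m\to+0$, and let $\{y_m,u_m\}$ solve $(P_{\varepsilon_m})$. Then there is a solution $\{y,u\}$ of $(P)$ such that, along a subsequence,
\[
\|u_m-u\|_U\to0,\qquad \max_{[0,T]}|s_m-s|\to0,\qquad \|y_m-y\|_{L^2(Q)}\to0.
\]
\end{theorem}

\begin{proof}
Let $j$ be the minimum in $(P)$. The penalty vanishes on a solution of $(P)$, so
\[
J(y_m,u_m)+\varepsilon_m^{-1}G(s_m)\le j.
\]
Hence $u_m$ is bounded in $U$ and $G(s_m)\to0$. Pass to a subsequence with $u_m\to u$ weakly. By \eqref{G}, $G(s)=0$, so $u$ is admissible. Lemma~2 gives $y_m\to y$ in $L^2(Q)$ and
\[
j\le J(y,u)\le\liminf J(y_m,u_m)\le\limsup J(y_m,u_m)\le j.
\]
Thus $\{y,u\}$ solves $(P)$, and $\|u_m\|_U\to\|u\|_U$. Together with weak convergence, this gives $u_m\to u$ strongly. Finally, $|s_m(t)-s(t)|\le\sqrt T\,\|u_m-u\|_U$.
\end{proof}

The assumption $s_-\le s_+$ cannot be omitted here, since otherwise $(P)$ has no solution. In \cite[Theorem~3]{KKKC} it enters through the use of the solvability theorem in the proof.

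For a continuously differentiable $d$, formula \eqref{y} also gives a necessary optimality condition. Unlike the system in \cite[Theorem~4]{KKKC}, it contains no adjoint parabolic equation.

\begin{theorem}
Assume (i) and $d\in C^1(\mathbb R)$. If $\{y,u\}$ solves $(P_\varepsilon)$, then $u=\lambda^{-1}p$, where $p\in H^1(0,T)$ is the solution of
\begin{equation}\label{adj}
p'-M_0p=d'(s)\int_t^T\|y(\tau)\|^2d\tau+\frac1\varepsilon\,\partial_rf(t,s),\qquad p(T)=0.
\end{equation}
\end{theorem}

\begin{proof}
Let $v\in U$, and let $h'+M_0h=v$, $h(0)=0$. The control $u+\theta v$ has concentration $s+\theta h$ and density $E_\theta w$, where $E_\theta(t)=\exp\int_0^td(s+\theta h)\,d\tau$. The derivatives of $E_\theta^2$ and $f(t,s+\theta h)$ with respect to $\theta$ are bounded for $|\theta|\le1$, $t\in[0,T]$. We may therefore differentiate $J_\varepsilon$ under the integral sign at the minimum point $\theta=0$:
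\[
\int_0^T\|y(t)\|^2\int_0^td'(s)h\,d\tau\,dt+\frac1\varepsilon\int_0^T\partial_rf(t,s)h\,dt+\lambda\int_0^Tuv\,dt=0.
\]
By Fubini's theorem, \eqref{adj}, and integration by parts, the first two terms add up to
\[
\int_0^T(p'-M_0p)h\,dt=-\int_0^Tp\,(h'+M_0h)\,dt=-\int_0^Tpv\,dt.
\]
Since $v$ is arbitrary, $\lambda u=p$.
\end{proof}

\section{Conclusion}

The solvability theorem of \cite{KKKC} has been derived from the factorization $y=Ew$, weak compactness in $L^2(0,T)$, and dominated convergence, for any continuous growth rate and under the sharp condition $s_-\le s_+$. Under the same assumptions, optimal controls of the penalized problems have been shown to converge strongly, along a subsequence, to an optimal control of $(P)$.

The factorization relies on the linearity of the equation in $y$ and on a growth rate that is independent of $x$. Models with a nonlinear reaction term or a spatially distributed drug, such as that of \cite{LBH}, are not covered by this argument.

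\end{document}
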